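# Globally optimal linear packet dropout compensation for single-input plants over regenerative Markovian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator that loses a control packet must still apply some input. This paper optimizes that choice jointly with the remote controller, for the long-run average quadratic cost, over linear compensators of arbitrary order. The state is fully observed, the noise has full rank, and each acknowledged packet carries one real number per input. For finite-state Markov channels, we reduce the problem to a finite matrix program and show that compensators of the plant's order suffice. We then solve this nonconvex program for single-input plants over regenerative channels, in which each delivery erases the channel's memory. These include the Bernoulli and on–off Gilbert models. Under an observability condition and a condition on burst lengths, the program is convex in a spectral variable. The global optimum is the unique minimum-phase solution of two coupled Riccati equations, and an explicit iteration reaches it from every feasible start. The optimal compensator is an autoregressive moving-average predictor of the plant's own input. The best constant compensation factor can be worse by an arbitrarily large ratio.

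## 1 Introduction

In a control loop closed over a wireless link, the actuator needs a rule for the time steps in which no command arrives. The usual rules apply zero or hold the last input, and neither is always the better one [2]. Zacchia Lun, Smarra, and D'Innocenzo [1] study the intermediate rule $u_k=\Phi u_{k-1}$ over a finite-state Markov channel (FSMC) and derive the optimal controller for each given $\Phi$. They leave the optimal $\Phi$ open, and they mention compensators built from several past inputs without analyzing them.

### 1.1 Study motivation and technical challenges

Behind both issues is one question: which linear compensator is best, when its order is unrestricted and the controller is designed with it?

The first difficulty is that no order bound is evident. The controller must track the compensator's state, so enlarging either device gives the other more to do. The second is that the joint design is nonconvex and has stationary points that are not optimal. The third is channel memory. Independent losses can be replaced by white noise with a signal-to-noise constraint [6], but this equivalence does not cover bursts.

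We bound the order by a regression argument. For one input and a regenerative channel, we then show that two designs can be averaged by averaging their spectra and taking a spectral factor. This works for stable, marginally stable, and unstable plants.

### 1.2 Related works

For Bernoulli losses, constant compensation factors are studied in [3,4], and dynamic compensators in [5,6,7]. Ishii [8] studies the effect of actuator-side decoders on stabilizability. When a packet may carry the whole state, it is optimal to transmit it and propagate a plant model between deliveries [9]. Here a packet carries only one input value, as in [1].

The closest convexity results concern memoryless channels. They include control with minimum directed information [10], the sufficiency of one signal for one action [11], and linear coding by spectral factorization [12]. Combining [6,10,11] offers another route to the single-input Bernoulli case, and we claim no priority for the optimal value in that case. To our knowledge, the global solution under correlated losses is new.

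Several tools are borrowed. The order reduction parallels the theory of Markov jump linear filters [13], and Lemma 1 is the monotonicity argument of [14]. The stationarity conditions resemble the optimal projection equations of [15]. The positive matrix in the Appendix is a form of the de Branges–Rovnyak kernel [16].

### 1.3 Contribution statement

Under the standing assumptions of Section 2, the contributions are as follows.

1. For any number of inputs and any irreducible FSMC, we express the optimal cost over the linear compensators of Definition 1 as a finite matrix program (Theorem 1).
2. For one input and a regenerative channel, under the observability and burst conditions of Assumption 3, we prove that this program is convex in a spectral variable (Theorem 2). We characterize its global optimum and give a convergent algorithm (Theorem 3).
3. In the same setting, we identify the optimal compensator as a Wiener predictor. If bursts as long as the plant's order can occur, holding the input is never optimal, and neither is zeroing it when $A$ is invertible (Corollaries 1 and 2).
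4. For stochastically monotone FSMCs, including the one in [1], we bound the cost of every time-invariant compensator from below by a regenerative problem (Corollary 3).

## 2 Model and problem formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
with deterministic $x_0$ and cost weights $Q\succeq0$ and $R\succ0$.

**Assumption 1.** The noise is i.i.d., independent of the channel, and has zero mean and covariance $W\succ0$. The pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable.

The channel state $\theta_k$ is a finite Markov chain with transition matrix $P_c=[p_{ij}]$. Given the chain, the delivery indicators $\delta_k\in\{0,1\}$ are independent, and $\delta_k=1$ with probability $\hat\delta_{\theta_k}$. As in [1], let $P_1=[p_{ij}\hat\delta_j]$ and $P_0=P_c-P_1$. Write $\rho$ for the spectral radius, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector.

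**Assumption 2.** The chain is irreducible, some $\hat\delta_i$ is positive, and $\rho(P_0)\rho(A)^2<1$.

The last inequality says that the expected growth of the plant over a burst is finite.

Normalize each nonzero row of $P_1$ to have sum one. The distinct rows obtained are denoted by $\mu_a$, and their labels $a$ are called *types*. A delivery at time $k$ has the type of row $\theta_{k-1}$. Given the past and a delivery of type $a$, the state $\theta_k$ has law $\mu_a$. Thus the future of the channel depends on the past only through $a$.

The channel is *regenerative* if there is only one type, that is, if $P_1$ has rank one. Examples are Bernoulli losses, the on–off Gilbert model whose state is the transmission outcome, and every FSMC in which a single state delivers.

At time $k$, the controller sends $v_k\in\mathbb R^m$. This may be any measurable function of $x_0,\dots,x_k$ and of the channel states and outcomes up to time $k-1$.

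**Definition 1.** A *linear compensator* is a system of any finite order,
$$\xi_{k+1}=F_k\xi_k+\delta_kG_kv_k,\qquad u_k=H_k\xi_k+\delta_kE_kv_k,\qquad \xi_0=0.\tag{2}$$
If $\tau\le k$ is the last delivery time, the matrices $F_k,G_k,H_k,E_k$ are fixed functions of the type of that delivery and of the word $(\theta_\tau,\dots,\theta_k)$. Before the first delivery, they may depend arbitrarily on the channel history.

This class contains the rule of [1] and every time-invariant linear filter of past inputs. It also allows coefficients that depend on the current channel state or on the age of the last packet. It excludes nonlinear rules and coefficients scheduled by a clock or by earlier bursts.

A controller and a compensator form an *admissible design* if $x_k,u_k,\xi_k,v_k$ have bounded second moments.

*Problem statement:* Find the infimum $J^\star$, over admissible designs, of
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[x_k^\top Qx_k+u_k^\top Ru_k\big],\tag{3}$$
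and find a design that attains it.

## 3 Reduction to compensators of the plant's order

Let $X$ be the stabilizing solution of the algebraic Riccati equation for the lossless problem. Set
$$\Omega=R+B^\top XB,\qquad K=-\Omega^{-1}B^\top XA,\qquad A_K=A+BK.$$
Completing the square gives, for every admissible design,
$$J=\operatorname{tr}(XW)+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[(Kx_k-u_k)^\top\Omega(Kx_k-u_k)\big].\tag{4}$$

After a delivery of type $a$, the next $j$ packets are lost with probability $r_{a,j}=\mu_aP_0^j\mathbf 1$. Exactly $h$ losses followed by a delivery of type $b$ have probability
$$\zeta_{a,h,b}=\sum_{i\text{ of type }b}\mu_aP_0^he_i\,e_i^\top P_1\mathbf 1 .$$
Let $\nu_a>0$ be the long-run rate of deliveries of type $a$, and let $W_j=\sum_{l<j}A^lWA^{l\top}$. Define
$$\begin{aligned}
\mathcal G_b(\Sigma)&=\sum_{a,h}\zeta_{a,h,b}A^{h+1}\Sigma_aA^{(h+1)\top},&N_b&=\sum_{a,h}\nu_a\zeta_{a,h,b}W_{h+1},\\
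D_a&=\sum_jr_{a,j}A^{j\top}K^\top\Omega KA^j,&J_0&=\operatorname{tr}(XW)+\sum_{a,j}\nu_ar_{a,j}\operatorname{tr}(K^\top\Omega KW_j).
\end{aligned}\tag{5}$$
The series converge by Assumption 2, and $N_b\succeq\nu_bW\succ0$.

**Theorem 1.** *Under Assumptions 1 and 2, $J^\star=J_0+\inf\sum_a\operatorname{tr}(D_a\Sigma_a)$, where the infimum is over $\Sigma_a\in\mathbb R^{n\times n}$ and $y_a\in\mathbb R^{n\times m}$ satisfying*
$$\Sigma_b\succeq0,\qquad \Sigma_b+y_by_b^\top\succeq\mathcal G_b(\Sigma)+N_b\qquad\text{for all }b.\tag{6}$$
*If (6) is infeasible, no admissible design exists. Given a feasible point, put $Y_a=\Sigma_a+y_ay_a^\top$. With $a$ the type of row $\theta_{k-1}$ and $\hat x_0=0$, the design*
$$v_k=y_a^\top Y_a^{-1}(x_k-\hat x_k),\qquad \hat x_k^+=\hat x_k+\delta_ky_av_k,\qquad u_k=K\hat x_k^+,\qquad \hat x_{k+1}=A_K\hat x_k^+\tag{7}$$
*is admissible and costs at most $J_0+\sum_a\operatorname{tr}(D_a\Sigma_a)$. If that row is zero, take $v_k=0$.*

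**Proof.** Let $\iota_a(k)$ indicate a delivery of type $a$ at time $k$.

*Lower bound.* Fix an admissible design and put $\eta_k=(\xi_k,v_k)$. Pass to a sequence of horizons along which
$$\langle\alpha,\beta\rangle_a=\lim\frac1T\sum_{k<T}\mathbb E\big[\iota_a(k)\,\alpha_k\beta_k^\top\big]$$
exists for all linear functions $\alpha,\beta$ of $(x,\eta)$.

Regress $x$ on $\eta$ in this semi-inner product. This gives $x=\Theta_a\eta+\epsilon$ with $\langle\epsilon,\eta\rangle_a=0$. Put $\Sigma_a=\langle\epsilon,\epsilon\rangle_a$. Also regress $x$ on $\xi$ alone, with coefficient $\Theta'_a$ and residual moment $Y_a$. The two regressions differ by $m$ regressors, so $Y_a-\Sigma_a=y_ay_a^\top$ for some $y_a\in\mathbb R^{n\times m}$.

Suppose that a delivery of type $a$ at time $k$ is followed by $j$ losses, with channel word $\omega=(\theta_k,\dots,\theta_{k+j})$. By (2), the inputs $u_k,\dots,u_{k+j}$ and the state $\xi_{k+j+1}$ are linear in $\eta_k$, with coefficients determined by $(a,\omega)$. Hence there are constant matrices $C_{a,\omega}$ and $C'_{a,\omega,b}$ such that
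$$\begin{aligned}
Kx_{k+j}-u_{k+j}&=KA^j\epsilon_k+K\Gamma_{k,j}+C_{a,\omega}\eta_k,\\
x_{k+j+1}-\Theta'_b\xi_{k+j+1}&=A^{j+1}\epsilon_k+\Gamma_{k,j+1}+C'_{a,\omega,b}\eta_k .
\end{aligned}\tag{8}$$
Here $\Gamma_{k,j}$ is the noise accumulated over $j$ steps. It has covariance $W_j$ and is independent of the channel and of $(x_k,\eta_k)$.

Given $\iota_a(k)=1$, the subsequent channel path is independent of $(x_k,\eta_k)$. The three terms in each line of (8) are therefore orthogonal after time averaging. Discard the last term, sum over words of bounded length, and let the bound tend to infinity. The second line gives $Y_b\succeq\mathcal G_b(\Sigma)+N_b$. The first line and (4) give $J\ge J_0+\sum_a\operatorname{tr}(D_a\Sigma_a)$.

*Upper bound.* Under (7), put $\tilde x_k=x_k-\hat x_k$ and $\tilde x_k^+=x_k-\hat x_k^+$. Then
$$\tilde x_{k+1}=A\tilde x_k^++w_k,\qquad Kx_k-u_k=K\tilde x_k^+.$$
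At a loss, $\tilde x_k^+=\tilde x_k$. At a delivery of type $a$, $\tilde x_k^+=L_a\tilde x_k$ with $L_a=I-y_ay_a^\top Y_a^{-1}$.

Since $\Sigma_a\succeq0$, we have $y_a^\top Y_a^{-1}y_a\preceq I$, and so $L_aY_aL_a^\top\preceq\Sigma_a$. The positive map $\mathcal L(Z)=\mathcal G\big((L_aZ_aL_a^\top)_a\big)$ thus satisfies $\mathcal L(Y)\preceq Y-N$. In particular, $\rho(\mathcal L)<1$.

Let $Z_b(k)=\mathbb E[\iota_b(k)\tilde x_k\tilde x_k^\top]$. Conditioning on the previous delivery gives
$$Z_b(k)=\sum_a\sum_{h<k}\zeta_{a,h,b}\Big(A^{h+1}L_aZ_a(k-h-1)L_a^\top A^{(h+1)\top}+\mathbb E[\iota_a(k-h-1)]\,W_{h+1}\Big)+o(1),$$
where the last term accounts for a first delivery at time $k$. For large enough $\beta$, induction gives $Z_b(k)\preceq\beta Y_b$ for all $k$. Conditioning on the last delivery then bounds the second moments of $\tilde x_k$ and $\tilde x_k^+$. Admissibility follows from $x_{k+1}=A_Kx_k-BK\tilde x_k^++w_k$.

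Every Cesàro limit point $Z$ of $Z(k)$ solves $Z=\mathcal L(Z)+N$. It is therefore unique and satisfies $Z\preceq Y$. By (4),
$$J=J_0+\sum_a\operatorname{tr}(D_aL_aZ_aL_a^\top)\le J_0+\sum_a\operatorname{tr}(D_a\Sigma_a).\qquad\square$$

## 4 Convexity of the single-input problem

The constraint (6) is not convex. This section shows that it becomes convex after a change of variables, under the following hypothesis.

**Assumption 3.** The plant has one input, the channel is regenerative, $(A,K)$ is observable, and $r_{n-1}>0$.

Here and below, we drop the type index. The last condition says that $n-1$ consecutive losses can occur.

**Remark 1.** If $(A,K)$ is not observable, its unobservable subspace is stable, because $A$ and $A_K$ agree on it. That subspace does not enter (4), so the results apply to the quotient by it.

### 4.1 Two coupled Riccati equations

Let $\mathcal H(\Sigma)=\sum_jr_jA^j\Sigma A^{j\top}$, and let $\mathcal G^*,\mathcal H^*$ denote the adjoints with respect to the trace. Since $r_0=1$ and $\zeta_h=r_h-r_{h+1}$,
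$$\begin{gathered}N=\nu\mathcal H(W),\qquad D=\Omega\,\mathcal H^*(K^\top K),\\ \Sigma-\mathcal G(\Sigma)=\mathcal H(\Sigma-A\Sigma A^\top)=\mathcal H(\Sigma)-A\mathcal H(\Sigma)A^\top.\end{gathered}\tag{9}$$
Assumption 3 gives $D\succ0$. Define
$$\begin{aligned}
\mathcal F&=\{(\Sigma,y):\ \Sigma\succeq0,\ y\ne0,\ \Sigma+yy^\top=\mathcal G(\Sigma)+N\},\\
\mathcal F^*&=\{(\Lambda,c):\ \Lambda\succeq0,\ c\ne0,\ \Lambda+cc^\top=\mathcal G^*(\Lambda)+D\}.
\end{aligned}$$
For $(\Sigma,y)\in\mathcal F$ and $(\Lambda,c)\in\mathcal F^*$, taking traces gives
$$\operatorname{tr}(D\Sigma)-\operatorname{tr}(N\Lambda)=c^\top\Sigma c-y^\top\Lambda y.\tag{10}$$
If $(\Sigma,y)$ satisfies only (6), then (10) holds with $\ge$.

For $Y\succ0$, $c\neq0$, and $\beta\in[0,1]$, let $\mathcal R_{c,\beta}(Y)=Y-\beta\,Ycc^\top Y/(c^\top Yc)$.

**Lemma 1.** *If $Y_0\succ0$ and $Y_0\succeq\mathcal G(\mathcal R_{c,\beta}(Y_0))+N$, then $Y=\mathcal G(\mathcal R_{c,\beta}(Y))+N$ has a unique positive definite solution, and $Y\preceq Y_0$. The same holds with $(\mathcal G^*,D)$ in place of $(\mathcal G,N)$.*

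**Proof.** The map $\mathcal R_{c,\beta}$ is monotone and positively homogeneous, because
$$x^\top\mathcal R_{c,\beta}(Y)x=(1-\beta)\,x^\top Yx+\beta\min_t\,(x-tc)^\top Y(x-tc).$$
The iterates starting at $Y_0$ decrease and stay above $N$, so they converge to a solution. Given solutions $Y$ and $Y'$, let $\gamma$ be the least number with $Y'\preceq\gamma Y$. Applying the equation gives $Y'\preceq\gamma Y-(\gamma-1)N$, which rules out $\gamma>1$. Exchanging $Y$ and $Y'$ proves uniqueness. $\square$

**Lemma 2.** *Let $(\Sigma,y)$ satisfy (6) with $y\ne0$. Up to the sign of $c$, exactly one $(\Lambda,c)\in\mathcal F^*$ has $\Lambda y=0$, and it satisfies $|c|^2\ge\lambda_{\min}(D)$. Likewise, given $(\Lambda,c)\in\mathcal F^*$, exactly one $(\Sigma',\pm y')\in\mathcal F$ has $\Sigma'c=0$, and it satisfies $|y'|^2\ge\lambda_{\min}(N)$.*

**Proof.** Put $Z=\Lambda+cc^\top$. The conditions on $(\Lambda,c)$ are equivalent to
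$$Z=\mathcal G^*(\mathcal R_{y,1}(Z))+D\succ0,\qquad \Lambda=\mathcal R_{y,1}(Z),\qquad c=\pm Zy/\sqrt{y^\top Zy}.$$
Take $L$ from the proof of Theorem 1. The map $Z\mapsto\mathcal G^*(L^\top ZL)$ is adjoint to $Z\mapsto L\mathcal G(Z)L^\top$, whose spectral radius is $\rho(\mathcal L)<1$. So some $Z_0\succ0$ solves $Z_0=\mathcal G^*(L^\top Z_0L)+D$. Since $Lx-x$ is always a multiple of $y$, we have $L^\top Z_0L\succeq\mathcal R_{y,1}(Z_0)$, and Lemma 1 applies.

The norm bound follows from $(c^\top y)^2=y^\top Zy\ge\lambda_{\min}(D)|y|^2$. The second assertion is symmetric. $\square$

By (10), the two steps of Lemma 2 do not increase $\operatorname{tr}(D\Sigma)$. A feasible pair with $y=0$ has $\Sigma\succ0$, and it is strictly improved by $(\Sigma-y'y'^\top,y')$ for small $y'\ne0$. Hence
$$J^\star=J_0+\inf_{\mathcal F}\operatorname{tr}(D\Sigma).$$

### 4.2 The spectral variable

Associate with $y\in\mathbb R^n$ the polynomial
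$$q_y(z)=K\operatorname{adj}(I-zA)\,y.$$
By observability, $y\mapsto q_y$ is a linear bijection onto the real polynomials of degree less than $n$.

**Lemma 3.** *If $(\Sigma,y)\in\mathcal F$ and $\lambda$ is an eigenvalue of $A$ with $|\lambda|\ge1$, then $q_y(1/\lambda)\ne0$.*

**Proof.** Let $p^*$ and $p'$ be left and right eigenvectors for $\lambda$. Then $p^*\mathcal G(\Sigma)p\ge p^*\Sigma p$, so $|p^*y|^2\ge p^*Np>0$. Observability gives $Kp'\neq0$ and geometric multiplicity one. Thus $\operatorname{adj}(I-A/\lambda)$ is a nonzero multiple of $p'p^*$, and the claim follows. $\square$

We use the Fejér–Riesz theorem in the following form. A nonzero, nonnegative, even trigonometric polynomial of degree less than $n$ equals $|q|^2$ on the unit circle for exactly one real polynomial $q$ of degree less than $n$ with $q(0)>0$ and no zeros in $|z|<1$. We call $q$ its *outer factor*.

**Theorem 2.** *Let Assumptions 1–3 hold. Take finitely many $(\Sigma_l,y_l)\in\mathcal F$ and weights $t_l>0$ with sum one. Let $q_y$ be the outer factor of $\sum_lt_l|q_{y_l}|^2$. Then there is a $\Sigma$ such that $(\Sigma,y)\in\mathcal F$ and*
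$$\operatorname{tr}(D\Sigma)=\sum_lt_l\operatorname{tr}(D\Sigma_l),\qquad \Sigma\succeq\kappa\Big(1-\sum_l\frac{t_lq_{y_l}(0)^2}{q_y(0)^2}\Big)I,\tag{11}$$
*where $\kappa=\nu\lambda_{\min}(W)/(1+\|A\|)^2$. In particular, the set $\{(|q_y|^2,\operatorname{tr}(D\Sigma)):(\Sigma,y)\in\mathcal F\}$ is convex.*

**Proof.** See the Appendix. $\square$

The rational functions $\psi_l=\sqrt{t_l}\,q_{y_l}/q_y$ satisfy $\sum_l|\psi_l|^2=1$ on the circle, so they are analytic on the closed disc. By Parseval's identity, the bracket in (11) is nonnegative. It vanishes only if every $y_l$ is a multiple of $y$.

We also need the following identity. If $|z|=1$ and $U=(I-zA)^{-1}$ exists, then every symmetric $\Pi$ satisfies
$$\begin{aligned}U(\Pi-A\Pi A^\top)U^*&=U\Pi+\Pi U^*-\Pi,\\ U^*(\Pi-A^\top\Pi A)U&=U^*\Pi+\Pi U-\Pi.\end{aligned}\tag{12}$$

## 5 Optimal dropout compensation

### 5.1 The global solution

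Start from a pair $(\Sigma_0,y_0)$ that satisfies (6) with $y_0\neq0$. Any admissible design yields such a pair, by the proof of Theorem 1 and the remark after Lemma 2. Repeat the following steps.

1. Find $(\Lambda_i,c_i)\in\mathcal F^*$ with $\Lambda_iy_i=0$.
2. Find $(\tilde\Sigma_i,\tilde y_i)\in\mathcal F$ with $\tilde\Sigma_ic_i=0$.
3. Let $q_{y_{i+1}}$ be the outer factor of $|q_{\tilde y_i}|^2$.

The first two steps each solve one Riccati equation, by Lemma 2. Theorem 2, applied to a single pair, supplies a matrix $\Sigma_{i+1}$ with $(\Sigma_{i+1},y_{i+1})\in\mathcal F$ and the same cost as $\tilde\Sigma_i$. The iteration is therefore well defined, and $\Sigma_{i+1}$ need not be computed.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that an admissible design exists. Up to the signs of $y$ and $c$, the system*
$$\begin{aligned}
\Sigma+yy^\top&=\mathcal G(\Sigma)+N,&\Sigma&\succeq0,&\Sigma c&=0,\\
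\Lambda+cc^\top&=\mathcal G^*(\Lambda)+D,&\Lambda&\succeq0,&\Lambda y&=0
\end{aligned}\tag{13}$$
*has exactly one solution for which $q_y$ has no zeros in $|z|\le1$. For this solution,*
$$J^\star=J_0+\operatorname{tr}(D\Sigma),$$
*and the design (7) attains $J^\star$. From every start, the iteration has nonincreasing costs and $y_i\to y$, with the sign chosen so that $q_y(0)>0$.*

**Proof.** *Step 1: limit points of the iteration.* For $i\ge1$, equation (10) gives
$$\operatorname{tr}(D\Sigma_i)-\operatorname{tr}(D\Sigma_{i+1})=c_i^\top\Sigma_ic_i+\tilde y_i^\top\Lambda_i\tilde y_i,$$
and for $i=0$ the same holds with $\ge$. Both terms on the right therefore tend to zero. All iterates are bounded, because $D\succ0$ and $N\succ0$.

Consider a limit point $(\Lambda,c,\Sigma,y,y')$ of $(\Lambda_i,c_i,\tilde\Sigma_i,\tilde y_i,y_{i+1})$. It solves (13), and $y,c\ne0$ by Lemma 2. Moreover, (11) gives
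$$c_{i+1}^\top\Sigma_{i+1}c_{i+1}\ge\kappa\lambda_{\min}(D)\Big(1-\frac{q_{\tilde y_i}(0)^2}{q_{y_{i+1}}(0)^2}\Big),$$
so $|q_y(0)|=|q_{y'}(0)|$. We also have $|q_y|=|q_{y'}|$ on the circle. By Hurwitz's theorem, $q_{y'}$ has no zeros in the open disc. The maximum principle applied to $q_y/q_{y'}$ gives $y=\pm y'$.

*Step 2: no zeros on the circle.* Take a solution of (13) with $y,c\ne0$. Let $\Pi=\mathcal H(\Sigma)$ and $\Pi'=\mathcal H^*(\Lambda)$. For every complex matrix $M$ commuting with $A$, the two equations give
$$\operatorname{tr}(DM\Sigma)-\operatorname{tr}(\Lambda MN)=c^\top M\Sigma c-y^\top\Lambda My=0.$$
By (9), this says that $\Omega KM\Pi K^\top=\nu\operatorname{tr}(\Pi'MW)$.

Also by (9), $\Pi-A\Pi A^\top=N-yy^\top$ and $\Pi'-A^\top\Pi'A=D-cc^\top$. Use (12) together with the choices $M=I$ and $M=U$ to obtain
$$\Omega KU(N-yy^\top)U^*K^\top=\nu\operatorname{tr}\big(U^*(D-cc^\top)UW\big).$$
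The terms containing $N$ and $D$ are equal by (9). Therefore
$$\Omega|KUy|^2=\nu\,c^\top UWU^*c>0 .$$
So $q_y(z)\ne0$ at every point of the circle where $U$ exists. Lemma 3 covers the remaining points. Together with Step 1, this proves that a solution of the required kind exists.

*Step 3: every such solution is optimal.* Choose the sign so that $q_y(0)>0$, and let $(\Sigma',y')\in\mathcal F$ be arbitrary. Theorem 2 with weights $1-t$ and $t$ gives $(\Sigma_t,y_t)\in\mathcal F$. Its polynomial is the outer factor of $S_t=(1-t)|q_y|^2+t|q_{y'}|^2$, namely
$$q_{y_t}(z)=\exp\Big(\frac1{4\pi}\int_0^{2\pi}\frac{e^{\mathrm i\omega}+z}{e^{\mathrm i\omega}-z}\log S_t(e^{\mathrm i\omega})\,d\omega\Big),\qquad |z|<1.$$
Since $S_0>0$ on the circle, this is smooth in $t$ near zero. Thus $y_t-y=O(t)$.

By (10), $\operatorname{tr}(N\Lambda)=\operatorname{tr}(D\Sigma)$. Using (11), then (10), and then $\Lambda y=0$, we get
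$$t\operatorname{tr}\big(D(\Sigma'-\Sigma)\big)=c^\top\Sigma_tc-y_t^\top\Lambda y_t\ge-(y_t-y)^\top\Lambda(y_t-y)=-O(t^2).$$
Dividing by $t$ and letting $t\downarrow0$ proves optimality. By Theorem 1, (7) attains $J^\star$.

*Step 4: uniqueness.* For any minimizer in $\mathcal F$, the two steps of Lemma 2 cannot lower the cost. By (10), its matrix $\Sigma$ annihilates the vector $c$ produced in the first step. In particular, that matrix is singular.

Now let $(\Sigma',y')$ be a second minimizer. Theorem 2 with equal weights produces a third. Its matrix is singular, so the bracket in (11) vanishes and $y'$ is a multiple of $y$. Lemma 2 then assigns the same $(\Lambda,\pm c)$ to both pairs, so $\Sigma'c=0$. The second uniqueness assertion of Lemma 2 gives $(\Sigma',y')=(\Sigma,\pm y)$.

All limit points in Step 1 therefore coincide up to signs, which proves convergence. $\square$

**Remark 2.** The condition on $q_y$ cannot be dropped. Take the data $A=e_1e_2^\top$, $K=e_1^\top$, $W=I_2$, and $\Omega=1$. Then (13) is solved by
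$$\Sigma=\nu(1+r_1)e_1e_1^\top,\qquad y=\sqrt\nu\,e_2,\qquad \Lambda=e_1e_1^\top,\qquad c=e_2 .$$
Here $q_y(0)=0$ and $\operatorname{tr}(D\Sigma)=\nu(1+r_1)$. The pair $(\nu e_2e_2^\top,\sqrt{2\nu}\,e_1)\in\mathcal F$ has the smaller value $\nu r_1$.

### 5.2 Structure of the optimal compensator

For the solution in Theorem 3, write
$$\det(I-zA_K)=1+\sum_{j=1}^nd_jz^j,\qquad \frac{q_y(z)}{q_y(0)}=1+\sum_{j=1}^{n-1}b_jz^j .$$

**Corollary 1.** *Under the hypotheses of Theorem 3, the following design, with zero initial conditions, is optimal:*
$$\begin{gathered}
u_k=\delta_ku_k^c+(1-\delta_k)\hat u_k,\qquad s_k=u_k-\hat u_k,\\
\hat u_k=-\sum_{j=1}^nd_ju_{k-j}+\sum_{j=1}^{n-1}b_js_{k-j},\qquad u_k^c=\hat u_k+\frac{Ky}{c^\top y}\,c^\top(x_k-\hat x_k).
\end{gathered}\tag{14}$$
*Here the controller sends $u_k^c$ and computes $\hat x_k$ from (7). The corrections $s_k$ have zero time-averaged autocorrelation at every nonzero lag. Thus $\hat u_k$ is the one-step Wiener predictor of $u_k$ for its time-averaged spectrum.*

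**Proof.** From $\Sigma c=0$ we get $Y^{-1}y=c/(c^\top y)$. In (7), put $\hat u_k=K\hat x_k$ and $u_k^c=\hat u_k+Ky\,v_k$. Since $Ky=q_y(0)\ne0$, sending $u_k^c$ is equivalent to sending $v_k$.

With $z$ as the unit delay, (7) gives $u=K(I-zA_K)^{-1}y\,s/(Ky)$. The matrix determinant lemma gives
$$K(I-zA_K)^{-1}y=\frac{q_y(z)}{\det(I-zA_K)},$$
and (14) follows.

In the proof of Theorem 1, we now have $Z=Y$. The time-averaged correlation of $\tilde x_k^+$ and $\delta_kv_k$ is therefore $Ly=(1-y^\top Y^{-1}y)y=0$. After a delivery at time $k$, each $s_{k+j}$ with $j\geq1$ is linear in $\tilde x_k^+$ and the later noise. Its coefficients depend only on the later losses, which are independent of the past. Hence $s$ is white.

The filter from $s$ to $u$ is monic and stable, with a stable inverse. So $s$ is the innovation sequence of $u$. $\square$

The autoregressive coefficients in (14) depend only on the lossless regulator. The channel and the noise enter the compensator only through $b_1,\dots,b_{n-1}$. For a scalar plant, (14) is the rule of [1] with the factor $\Phi=A+BK$.

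**Corollary 2.** *Let the hypotheses of Theorem 3 hold, with $r_n>0$. If the rule $u_k=\delta_kv_k+(1-\delta_k)\phi u_{k-1}$ attains $J^\star$ with some controller, then $\phi$ is an eigenvalue of $A_K$. In particular, $\phi=1$ is never optimal, and $\phi=0$ is not optimal when $A$ is invertible.*

**Proof.** Use the lower bound in Theorem 1, with all equalities understood in its seminorm. Put $\chi_0=\Theta\eta$ and $\chi_{j+1}=A\chi_j+B\phi^jv$. The term discarded from the first line of (8) is $K\chi_j-\phi^jv$.

Optimality forces this term to vanish for $j\le n$, so $KA_K^j\chi_0=\phi^jv$ for these $j$. The Cayley–Hamilton theorem gives $\det(\phi I-A_K)\,v=0$. If $v=0$, the resulting feasible pair has $y=0$ and is not optimal. Hence the determinant vanishes.

Finally, $A_K$ is stable and equals $(I+BR^{-1}B^\top X)^{-1}A$. $\square$

### 5.3 A bound for channels that are not regenerative

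Call an FSMC *monotone* if its states can be ordered so that $\hat\delta_i$ is nondecreasing and the rows of $P_c$ are stochastically nondecreasing. Let $i_*$ be the top state. The channel used for the pendulum in [1] is monotone.

**Corollary 3.** *Let Assumptions 1 and 2 hold, and let the channel be monotone. Consider an admissible design with a time-invariant compensator*
$$\xi_{k+1}=F\xi_k+Gu_k,\qquad u_k=\delta_kv_k+(1-\delta_k)H\xi_k .$$
*Its cost is at least the value in Theorem 1 for a single type with $r_j=e_{i_*}^\top P_0^j\mathbf 1$, $\zeta_h=r_h-r_{h+1}$, and $\nu=1/\sum_jr_j$. If these data satisfy Assumption 3, Theorem 3 computes the bound.*

**Proof.** Construct a second channel with the same transition and delivery probabilities, but reset its state to $i_*$ after each delivery. Drive both channels by common uniform random variables, starting the second at $i_*$. Monotonicity gives $\delta_k'\ge\delta_k$ for its outcomes $\delta'_k$. These outcomes form a renewal process with the stated $r_j$.

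Write $u_k=H\xi_k+\delta_k'v_k'$ with $v_k'=\delta_k(v_k-H\xi_k)$. Given $\delta'_k=1$, the later outcomes of the second channel are independent of $(x_k,\xi_k,v_k')$. This is the only independence property used in the lower bound of Theorem 1, so that argument applies. Finally, Theorems 2 and 3 use the channel only through $(r_j)$ and $\nu$. $\square$

## 6 Case study

Both examples use an on–off Gilbert channel. A packet is lost with probability $1/4$ after a delivery and with probability $1/2$ after a loss. Thus $r_j=2^{-j-1}$ for $j\ge1$, and $\nu=2/3$.

### 6.1 An exact solution for a double integrator

Take
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=3,\quad W=\begin{bmatrix}37&-15\\-15&9\end{bmatrix}.$$
Then $\Omega=9$, $K=-[\,1/3\ \ 1\,]$, $J_0=383/3$, and
$$N=\begin{bmatrix}35&-9\\-9&9\end{bmatrix},\qquad D=\frac12\begin{bmatrix}3&11\\11&45\end{bmatrix}.$$
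The time between deliveries has mean $3/2$ and second moment $7/2$, which determine $\mathcal G$. Substitution shows that (13) is solved by
$$\Sigma=\begin{bmatrix}64&-16\\-16&4\end{bmatrix},\quad y=\begin{bmatrix}1\\-3\end{bmatrix},\quad \Lambda=\frac1{27}\begin{bmatrix}9&3\\3&1\end{bmatrix},\quad c=\sqrt{\tfrac32}\begin{bmatrix}1\\4\end{bmatrix}.$$
The polynomial $q_y(z)=(8-5z)/3$ has its zero outside the unit disc. By Theorem 3, $J^\star=J_0+10$, and no linear compensator of any order improves on
$$\hat u_k=u_{k-1}-\tfrac13u_{k-2}-\tfrac58\,(u_{k-1}-\hat u_{k-1}).$$
The eigenvalues of $A_K$ are not real, so by Corollary 2 no constant factor is optimal.

### 6.2 Comparison with the best constant factor

For $0<\alpha<1$, consider the rejection of an oscillating disturbance:
$$x^{(1)}_{k+1}=x^{(2)}_k+w_k^{(1)},\qquad x^{(2)}_{k+1}=-\alpha x_k^{(1)}+w_k^{(2)},\qquad x^{(3)}_{k+1}=x_k^{(1)}+u_k+w_k^{(3)} .$$
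Let $x_0=0$, $W=I$, $Q=e_3e_3^\top$, and $R=1-\alpha^2$. The variance of $x_k^{(1)}$ increases to $2/(1-\alpha^2)$.

Fix any real factor $\phi$. Suppose that a delivered input $u$ is followed by two losses, and write $x=x_k^{(1)}$ at the delivery. The expected state costs caused by the first and third of these inputs add up to at least
$$(x+u)^2+(\phi^2u-\alpha x)^2\ge\frac{(\alpha+\phi^2)^2}{1+\phi^4}\,x^2\ge\alpha^2x^2 .$$
Such events have rate $\nu r_2=1/12$. Every constant factor therefore has cost at least $\alpha^2/(6(1-\alpha^2))$.

Now use $u_k^c=-x_k^{(1)}$ and $\hat u_k=-\alpha u_{k-2}$. The error $g_k=x_k^{(1)}+u_k$ satisfies $\mathbb Eg_k^2\le\frac12(\mathbb Eg_{k-2}^2+2)$, so $\mathbb Eg_k^2\le2$. The state cost is at most $3$, and the input cost is at most $8$. Thus $J^\star\le11$ for every $\alpha$, and the ratio of the best constant-factor cost to $J^\star$ tends to infinity as $\alpha\to1$.

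## 7 Conclusions

For single-input plants over regenerative channels, and under Assumptions 1–3, the joint design of a controller and a linear dropout compensator has an exact global solution. The actuator should predict its own input with the filter (14).

For several inputs or several delivery types, Theorem 1 gives an exact finite program, but we have not solved it globally. We have also not bounded the convergence rate of the iteration.

## References

1. Y. Zacchia Lun, F. Smarra, and A. D'Innocenzo. Optimal control over Markovian wireless communication channels under generalized packet dropout compensation. arXiv:2501.17105, 2025.
2. L. Schenato. To zero or to hold control inputs with lossy links? *IEEE Trans. Autom. Control*, 54(5), 2009.
3. M. Moayedi, Y. K. Foo, and Y. C. Soh. Networked LQG control over unreliable channels. *Int. J. Robust Nonlinear Control*, 23(2), 2013.
4. J.-T. Yu and L.-C. Fu. An optimal compensation framework for linear quadratic Gaussian control over lossy networks. *IEEE Trans. Autom. Control*, 60(10), 2015.
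5. Q. Ling and M. D. Lemmon. Optimal dropout compensation in networked control systems. *Proc. IEEE Conf. Decision and Control*, 2003.
6. E. I. Silva and S. A. Pulgar. Control of LTI plants over erasure channels. *Automatica*, 47(8), 2011.
7. A. I. Maass, F. J. Vargas, and E. I. Silva. Optimal control over multiple erasure channels using a data dropout compensation scheme. *Automatica*, 68, 2016.
8. H. Ishii. Stabilization under shared communication with message losses and its limitations. arXiv:0806.3609, 2008.
9. V. Gupta, B. Hassibi, and R. M. Murray. Optimal LQG control across packet-dropping links. *Systems Control Lett.*, 56(6), 2007.
10. T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter. LQG control with minimum directed information: Semidefinite programming approach. *IEEE Trans. Autom. Control*, 63(1), 2018.
11. B. Maćkowiak, F. Matějka, and M. Wiederholt. Dynamic rational inattention: Analytical results. *J. Econ. Theory*, 176, 2018.
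12. E. Johannesson, A. Rantzer, B. Bernhardsson, and A. Ghulchak. Optimal linear joint source-channel coding with delay constraint. arXiv:1203.6318, 2012.
13. O. L. V. Costa, M. D. Fragoso, and R. P. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.
14. B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control*, 49(9), 2004.
15. D. C. Hyland and D. S. Bernstein. The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Control*, 30(12), 1985.
16. L. de Branges and J. Rovnyak. Canonical models in quantum scattering theory. In *Perturbation Theory and its Applications in Quantum Mechanics*. Wiley, 1966.

## Appendix: Proof of Theorem 2

The proof treats $K$ and $\Omega$ as fixed data and does not involve $B$. Write $\int$ for the normalized integral over the unit circle. Recall that the functions
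$$\psi_l(z)=\sqrt{t_l}\,\frac{q_{y_l}(z)}{q_y(z)}=\sum_{j\ge0}\psi_{l,j}z^j$$
have real coefficients, are analytic on the closed disc, and satisfy $\sum_l|\psi_l|^2=1$ on the circle.

In Steps 1–4, assume that
$$\lambda\lambda'\ne1\quad\text{for all eigenvalues }\lambda,\lambda'\text{ of }A.\tag{A.1}$$
Since $A$ is real, it then has no eigenvalues on the circle. So $\mathbb R^n$ splits into a stable and an unstable invariant subspace, which we mark by superscripts $s$ and $u$.

**Step 1: relating $y$ to the $y_l$.** Let $f(z)=K(I-zA)^{-1}y$, and define $f_l$ from $y_l$ in the same way. On the circle,
$$f(z)=\sum_{k\ge0}KA^ky^sz^k-\sum_{k<0}KA^ky^uz^k,$$
and similarly for $f_l$. The definition of $\psi_l$ gives
$$f=\sum_l\sqrt{t_l}\,\bar\psi_lf_l,\qquad \sqrt{t_l}f_l=\psi_lf.$$
Compare the Fourier coefficients with $k\ge0$ in the first identity, and those with $k<0$ in the second. By observability,
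$$y^s=\sum_l\sqrt{t_l}\,\psi_l(A)y_l^s,\qquad \sqrt{t_l}\,y_l^u=\psi_l(A^{-1})y^u.\tag{A.2}$$

By Lemma 3, $\psi_l(A^{-1})$ is invertible on the unstable subspace. Define
$$M_l=\begin{cases}\psi_l(A)&\text{on the stable subspace},\\ t_l\,\psi_l(A^{-1})^{-1}&\text{on the unstable subspace}.\end{cases}$$
These matrices are real and commute with $A$. By (A.2), $y=\sum_l\sqrt{t_l}\,M_ly_l$, and each vector $g_l=M_ly_l-\sqrt{t_l}\,y$ lies in the stable subspace. Consequently,
$$\Xi:=\sum_lg_lg_l^\top=\sum_lM_ly_ly_l^\top M_l^\top-yy^\top.$$

The matrix $\mathcal G^i(\Xi)$ is an average of matrices $A^j\Xi A^{j\top}$ with $j\ge i$, so it decays geometrically. Thus $\Xi_\infty=\sum_{i\ge0}\mathcal G^i(\Xi)$ converges, is positive semidefinite, and satisfies
$$\Xi_\infty-\mathcal G(\Xi_\infty)=\sum_lM_ly_ly_l^\top M_l^\top-yy^\top.\tag{A.3}$$

**Step 2: a positive solution of a Stein equation.** Put
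$$V_l(z)=\psi_l(z)I-M_l,\qquad \Delta_l(z)=(zI-A)^{-1}V_l(z),\qquad S=\sum_l\int\Delta_lW\Delta_l^*.$$
The matrix $S$ is real and positive semidefinite. Each $\Delta_l$ is analytic on the closed disc. On the stable subspace it is a divided difference of $\psi_l$, and on the unstable subspace $zI-A$ is invertible. Hence $\int z\Delta_l=0$.

Let $M=\sum_l\psi_{l,0}M_l$. We claim that
$$\sum_l\int z\Delta_l\bar\psi_l=\int z(zI-A)^{-1}\Big(I-\sum_l\bar\psi_lM_l\Big)=I-M.\tag{A.4}$$
On the stable subspace, this follows from $z(zI-A)^{-1}=\sum_{j\ge0}A^jz^{-j}$. On the unstable subspace, $z(zI-A)^{-1}=-\sum_{j\ge1}A^{-j}z^j$. There the integral equals $\sum_l(\psi_l(A^{-1})-\psi_{l,0}I)M_l$, which is $I-M$ by the definition of $M_l$.

It follows that
$$\begin{aligned}\sum_l\int z\Delta_lWV_l^*&=(I-M)W,\\ \sum_l\int V_lWV_l^*&=W-MW-WM^\top+\sum_lM_lWM_l^\top .\end{aligned}$$
Substituting $A\Delta_l=z\Delta_l-V_l$ in $ASA^\top$ now gives
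$$S-ASA^\top=W-\sum_lM_lWM_l^\top.\tag{A.5}$$

For real $x$, we have $x^\top V_l=x^\top\Delta_l(zI-A)$. Therefore
$$x^\top Sx\ge\frac{\lambda_{\min}(W)}{(1+\|A\|)^2}\sum_l\int|x^\top V_l|^2\ge\frac{\lambda_{\min}(W)}{(1+\|A\|)^2}\Big(1-\sum_l\psi_{l,0}^2\Big)|x|^2.\tag{A.6}$$
The last inequality keeps only the nonconstant Fourier coefficients of $V_l$.

**Step 3: the matrix $\Sigma$.** Set
$$\Sigma=\sum_lM_l\Sigma_lM_l^\top+\nu S+\Xi_\infty .$$
All three terms are positive semidefinite, and (A.6) gives the inequality in (11). Since $M_l$ commutes with $A$, equations (9), (A.3), and (A.5) yield
$$\begin{aligned}\Sigma-\mathcal G(\Sigma)&=\sum_lM_l(N-y_ly_l^\top)M_l^\top+\Big(N-\sum_lM_lNM_l^\top\Big)+\Big(\sum_lM_ly_ly_l^\top M_l^\top-yy^\top\Big)\\&=N-yy^\top.\end{aligned}$$
So $(\Sigma,y)\in\mathcal F$.

**Step 4: the cost.** Let $\Pi=\mathcal H(\Sigma-\sum_lt_l\Sigma_l)$. By (9),
$$\Pi-A\Pi A^\top=\sum_lt_ly_ly_l^\top-yy^\top,\qquad \operatorname{tr}(D\Sigma)-\sum_lt_l\operatorname{tr}(D\Sigma_l)=\Omega K\Pi K^\top.$$
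Put $\chi(z)=K(I-zA)^{-1}\Pi K^\top$. Since $\sum_lt_l|f_l|^2=|f|^2$ on the circle, (12) gives the identity of rational functions
$$\chi(z)+\chi(1/z)=\chi(0).$$
On the Riemann sphere, the poles of $\chi(z)$ are among the reciprocals of the eigenvalues of $A$. Those of $\chi(1/z)$ are among the eigenvalues themselves. These sets are disjoint by (A.1), so $\chi$ has no poles and is constant. Then $2\chi(0)=\chi(0)$, so $K\Pi K^\top=0$. This proves the equality in (11).

**Step 5: removing (A.1).** The matrix $\alpha A$ satisfies (A.1) for all $\alpha<1$ close enough to one. Use the subscript $\alpha$ for objects defined with $\alpha A$ in place of $A$. We first approximate each given pair by a pair in $\mathcal F_\alpha$.

Put
$$Y_l=\Sigma_l+y_ly_l^\top,\qquad c_l=Y_l^{-1}y_l,\qquad \beta_l=y_l^\top Y_l^{-1}y_l\in(0,1].$$
Then $\Sigma_l=\mathcal R_{c_l,\beta_l}(Y_l)$, and so
$$Y_l=\mathcal G(\mathcal R_{c_l,\beta_l}(Y_l))+N\succeq\mathcal G_\alpha(\mathcal R_{c_l,\beta_l}(Y_l))+N_\alpha .$$
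Lemma 1 gives a solution $Y_{l,\alpha}$ of the corresponding equation for $\alpha A$, with $\nu W\preceq Y_{l,\alpha}\preceq Y_l$. As $\alpha\uparrow1$, every limit point solves the equation for $A$. By uniqueness, $Y_{l,\alpha}\to Y_l$. Hence the pairs
$$\Sigma_{l,\alpha}=\mathcal R_{c_l,\beta_l}(Y_{l,\alpha}),\qquad y_{l,\alpha}=\sqrt{\beta_l}\,\frac{Y_{l,\alpha}c_l}{\sqrt{c_l^\top Y_{l,\alpha}c_l}}$$
belong to $\mathcal F_\alpha$ and converge to $(\Sigma_l,y_l)$.

Apply Steps 1–4 to these pairs, noting that $\kappa_\alpha\ge\kappa$. The resulting pairs $(\Sigma_\alpha,y_\alpha)$ are bounded, because their costs are bounded and $D_\alpha\to D\succ0$. Let $(\Sigma,y')$ be a limit point.

On the circle, $|q_{y'}|^2=\sum_lt_l|q_{y_l}|^2$, which is not identically zero. By Hurwitz's theorem, $q_{y'}$ has no zeros in the open disc, and so $q_{y'}(0)>0$. Thus $q_{y'}$ is the outer factor, and $y'=y$. Membership in $\mathcal F$ and both parts of (11) pass to the limit. $\square$
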